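\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\RR}{\mathbb R}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{Persistent oscillations and clustering for the Hegselmann-Krause model with bounded confidence and time variable time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the Hegselmann-Krause model with a confidence radius and a bounded time variable delay, both common to all agents, and prove that the delay can destroy the convergence of opinions. In dimension $d\ge2$, for every Lipschitz bounded confidence influence function and a suitable number of agents, there is a smooth bounded delay, with $\tau'\le c<1$, for which a solution oscillates forever. For the classical cut-off, fourteen agents in the plane that communicate by periodic sampling, with a long period and a suitable lag, approach a periodic orbit from an open set of initial data. Conversely, for Lipschitz influence functions, solutions converge to clusters if $d=1$ or if the delay is uniformly continuous, whatever its size, and also if the delay is small enough in terms of the other data.
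\end{abstract}

\section{Introduction}

Opinion formation models describe how agreement and fragmentation arise in a population of interacting individuals. In the model of Hegselmann and Krause \cite{HK}, each agent is attracted by the opinions lying within a given confidence radius of its own. When the radius is the same for everybody and information travels instantaneously, all opinions converge and the population splits into clusters \cite{BHT,CF,HT,JM}. The underlying reason is reciprocity: an agent cannot influence another one without being influenced in return. It was recently discovered that, in discrete time, convergence may fail when the agents have different radii \cite{ET,HOW,PZ}.

Transmission delays have been studied mainly for everywhere positive influence functions. Consensus was proved for small variable delays in \cite{CPP} and for arbitrary constant delays in \cite{H}. Building on an argument of Rodriguez Cartabia \cite{RC}, Continelli and Pignotti \cite{CP} obtained it in every dimension for every bounded continuous delay. See \cite{CCP,CHP} for networks and reaction delays. For linear systems with reciprocal weights, convergence is also known to survive arbitrary bounded delays \cite{BHOT,PC}. None of these results covers bounded confidence: there the weights may vanish and, being evaluated at delayed opinions, need not be reciprocal.

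Still, they suggest that the delayed model with a common confidence radius should always converge to clusters. In this paper, we show that this is true on the line and false in higher dimension, for every Lipschitz bounded confidence influence function. We also identify the feature of the delay that makes the failure possible.

Let $x_i(t)\in\RR^d$, $i=1,\dots,N$, be the opinions of $N\ge2$ agents. We consider
\begin{equation}\label{hk}
\frac{d}{dt}x_i(t)=\frac1{N-1}\sum_{j:j\ne i}\psi\big(|x_j(t-\tau(t))-x_i(t)|\big)\big(x_j(t-\tau(t))-x_i(t)\big),\quad t>0,
\end{equation}
where $\tau:[0,\infty)\to[0,\bar\tau]$ is measurable and the initial data are continuous on $[-\bar\tau,0]$. Solutions are continuous, locally absolutely continuous for $t\ge0$, and satisfy \eqref{hk} almost everywhere. The influence function is either the classical cut-off $\mathbf 1_{[0,1)}$ or satisfies
\begin{equation}\label{BC}
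\psi\ \text{is Lipschitz on }[0,\infty),\qquad \psi>0\ \text{on }[0,1),\qquad \psi=0\ \text{on }[1,\infty).
\end{equation}
Under \eqref{BC}, Picard iteration gives a unique global solution.

\begin{defn}
A solution \emph{converges to clusters} if all the limits $x_i^\infty=\lim_{t\to\infty}x_i(t)$ exist and, for all $i,j$, either $x_i^\infty=x_j^\infty$ or $|x_i^\infty-x_j^\infty|\ge1$.
\end{defn}

A basic example of variable delay arises when the opinions are recorded once every $T$ units of time and each record is published after a lag $h$ (cf.\ \cite{FSR}). This is the \emph{sampling delay}
\begin{equation}\label{sampling}
\tau_{T,h}(t)=h+t-kT,\qquad t\in[kT,(k+1)T),\quad k=0,1,\dots
\end{equation}
Our first result holds for every influence function in the class \eqref{BC}.

\begin{thm}\label{osc}
Let $d\ge2$ and assume \eqref{BC}. There is $N$, depending on $\psi$, such that:
\begin{itemize}
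\item[(i)] for suitable $T,h>0$, system \eqref{hk} with $\tau=\tau_{T,h}$ has a nonconstant periodic solution;
\item[(ii)] there is a delay $\tau\in C^\infty([0,\infty))$ satisfying, for some constants $\tau^*,\bar\tau,c$,
\begin{equation}\label{slow}
0<\tau^*\le\tau(t)\le\bar\tau,\qquad \tau'(t)\le c<1,\qquad\forall t\ge0,
\end{equation}
for which \eqref{hk} has a solution that does not converge.
\end{itemize}
In both cases, $x_1$ visits at arbitrarily large times each vertex of a regular hexagon of diameter larger than the confidence radius.
\end{thm}

The condition $\tau'\le c<1$ is a customary one for variable delays. It implies that information is received in the order in which it was sent. Our second result shows that, for the classical model, the oscillations can be stable. Set $t_*=\frac{13}8\ln\frac{91}{89}+\frac{13}7\ln\frac{15}{13}$.

\begin{thm}\label{stable}
Let $d=2$ and $N=14$. Let $T$ be sufficiently large, $h=5T-t_*$ and $\bar\tau=6T$.
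\begin{itemize}
\item[(i)] For $\psi=\mathbf 1_{[0,1)}$ and $\tau=\tau_{T,h}$, there is a nonempty set of initial data, open in the uniform norm, for which the solution to \eqref{hk} is unique and approaches a nonconstant $6T$-periodic solution exponentially fast.
\item[(ii)] There are $\eta>0$ and a nonempty open set $\mathcal U$ of initial data with the following property. Let $\psi\le1$ satisfy \eqref{BC} and equal $1$ on $[0,1-\eta]$, and let $|\tau-\tau_{T,h}|\le\eta$ outside a subset of $[0,\infty)$ of measure at most $\eta$. Then no solution starting from $\mathcal U$ converges.
\end{itemize}
\end{thm}

Part (ii) includes smooth influence functions and smooth delays satisfying \eqref{slow}.

All these examples are planar, and their delays are large and have arbitrarily steep drops. Under \eqref{BC}, none of these three features can be dispensed with.

\begin{thm}\label{conv}
Assume \eqref{BC}, and let the initial data be bounded in norm by $R\ge1$. The solution to \eqref{hk} converges to clusters in each of the following cases:
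\begin{itemize}
\item[(i)] $d=1$;
\item[(ii)] $\tau$ is uniformly continuous;
\item[(iii)] $\bar\tau\le\tau_0$, where $\tau_0>0$ depends only on $N,d,R,\psi$.
\end{itemize}
In cases (i) and (ii), $\bar\tau$ is arbitrary. In cases (ii) and (iii), all trajectories have finite length.
\end{thm}

Thus, for any $\psi$ as in \eqref{BC}, convergence holds for all $N$ and all bounded continuous delays if and only if $d=1$. Theorem \ref{conv} does not cover the discontinuous cut-off, for which we leave the corresponding questions open.

The mechanism is the following. When the delay drops steeply, a piece of the past is skipped. During that piece, an agent can enter the confidence ball of another agent, be attracted by it and leave unnoticed. To enter the ball, it must be led there by transmitted opinions, which lie outside the ball. In the plane, it suffices to follow a chord. As in some examples with different radii \cite{PZ}, motionless agents then sustain the oscillation. Here, however, they obey the same rule as everybody else.

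The paper proceeds as follows. Sect.~\ref{Prel} contains two preliminary lemmas. The three theorems are proved in Sects.~\ref{S3}, \ref{S4} and \ref{S5}. In Sect.~\ref{PDE} we transfer Theorem \ref{osc} to the continuum model.

\section{Preliminaries}\label{Prel}

We write $\sigma(t)=t-\tau(t)$ and $f(z)=\psi(|z|)z$. The factor $1/(N-1)$ can be absorbed into $\psi$ or removed by a linear change of time. Such a change preserves the form \eqref{sampling}, condition \eqref{slow} and uniform continuity. Except in Sect.~\ref{S4}, we therefore work with
\begin{equation}\label{norm}
\dot x_i=\sum_{j:j\ne i}f(x_j(\sigma)-x_i)=\sum_ja_{ij}\,(x_j(\sigma)-x_i),
\end{equation}
where $a_{ij}=\psi(|x_j(\sigma)-x_i|)$ for $j\ne i$ and $a_{ii}=0$. Under \eqref{BC}, we denote by $L$ the Lipschitz constant of $f$ and set
$$K=\|\psi\|_\infty,\qquad \psi_0=\min_{[0,3/4]}\psi>0,\qquad V=\max\{1,NK\}.$$
Then $|f|\le K$, $\sum_ja_{ij}\le V$ and $|\dot x_i|\le V$.

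The first lemma is a version with source terms of the maximum principle and of the step by step contraction used in \cite{H,RC,CP}.

\begin{lem}\label{max}
Let $I$ be a finite set. Let $w_i$, $i\in I$, be continuous on $[t_1-\bar\tau,t_2]$ and absolutely continuous on $[t_1,t_2]$, where they satisfy
$$\dot w_i\le\sum_{j\in I}c_{ij}\,(w_j(\sigma)-w_i)-g_i+e.$$
Here $c_{ij},g_i,e$ are nonnegative integrable functions and $\sum_jc_{ij}\le V$. Set $W(t)=\max_{i\in I}\max_{[t-\bar\tau,t]}w_i$. Then
\begin{equation}\label{mp}
W(t')\le W(t)+\int_t^{t'}e,\qquad t_1\le t\le t'\le t_2.
\end{equation}
If moreover $\bar\tau=1$ and $c_{ij}\ge\psi_0$ for $i\ne j$, then, with $\gamma=e^{-6V}\min\{1,\psi_0\}$,
\begin{equation}\label{contr}
W(t+4)\le W(t)-\gamma\Big(W(t)-w_i(t)+\int_t^{t+1}g_i\Big)+\int_t^{t+4}e
\end{equation}
for all $i\in I$ and $t\in[t_1,t_2-4]$.
\end{lem}

\begin{proof}
Fix $t$ and put $u_i(s)=W(t)+\int_t^{\max\{s,t\}}e-w_i(s)$. Then $u_i\ge0$ on $[t-\bar\tau,t]$. Since the integral is nondecreasing in $s$,
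$$\dot u_i\ge\sum_jc_{ij}(u_j(\sigma)-u_i)+g_i\qquad\text{for } s>t.$$
Let $\mu(s)$ be the maximum of the negative parts of the $u_i$ on $[t-\bar\tau,s]$. Where $u_i<0$ we have $\dot u_i\ge-V\mu$. Hence $\mu(s)\le V\int_t^s\mu$, so $\mu=0$ and \eqref{mp} follows.

Let $B$ be the quantity in brackets in \eqref{contr}. From $\dot u_i\ge-Vu_i+g_i$ we get $u_i\ge e^{-4V}B$ on $[t+1,t+4]$. For $j\ne i$, it follows that $\dot u_j\ge-Vu_j+\psi_0e^{-4V}B$ on $[t+2,t+4]$. Thus $u_j\ge\gamma B$ on $[t+3,t+4]$ for every $j\in I$, which gives \eqref{contr}.
\end{proof}

\begin{oss}\label{convex}
Applying \eqref{mp} to linear functions of the opinions, we see that they stay in the convex hull of the initial data. In the same way, a solution of $\dot x=\sum_lc_l(t)(y_l(t)-x)$, with bounded $c_l\ge0$, cannot leave a closed convex set containing $x(0)$ and all the points $y_l(t)$.
\end{oss}

\begin{defn}
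Let $\ell\in(0,1]$ and $\kappa>0$. The delay is \emph{$(\ell,\kappa)$-observing} if, for every $s\ge0$, the set $\sigma^{-1}([s,s+\ell])$ has measure at least $\kappa$.
\end{defn}

\begin{lem}\label{obs}
Let $\bar\tau\le1$ and $\ell\in(0,1]$.
\begin{itemize}
\item[(a)] A uniformly continuous delay is $(\ell,\kappa)$-observing for some $\kappa=\kappa(\ell)>0$. If $\bar\tau\le\ell/2$, every delay is $(\ell,\ell/2)$-observing.
\item[(b)] If the delay is $(\ell,\kappa)$-observing and $g\ge0$ is bounded, continuous, and Lipschitz for $t\ge0$, then for $0\le t_1\le t_2$
\begin{equation}\label{samp}
\int_{t_1}^{t_2}g\le\frac{2\ell}\kappa\int_{t_1}^{t_2}g(\sigma(t))\,dt+\ell\int_{t_1}^{t_2}|\dot g|+2\|g\|_\infty.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) In the first case, $\sigma$ takes the value $s+\ell/2$ and then stays in $[s,s+\ell]$ for a time bounded below independently of $s$. In the second case, $\sigma$ maps $[s+\ell/2,s+\ell]$ into $[s,s+\ell]$.

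(b) On an interval $\Lambda$ of length $\ell$,
$$\int_\Lambda g\le\ell\min_\Lambda g+\ell\int_\Lambda|\dot g|\le\frac\ell\kappa\int_{\sigma^{-1}(\Lambda)}g(\sigma(t))\,dt+\ell\int_\Lambda|\dot g|.$$
Sum over consecutive intervals $\Lambda\subset[t_1,t_2-1]$, covering $[t_1,t_2]$ up to a set of length at most $2$. Their preimages lie in $[t_1,t_2]$ and cover each point at most twice.
\end{proof}

\section{Proof of Theorem \ref{osc}}\label{S3}

It suffices to work in $\RR^2=\mathbb C$. Let $\omega=e^{\mathrm i\pi/3}$ and let $p_k=\omega^k/2$, $k\in\mathbb Z$, be the vertices of a regular hexagon. Let $n_k$ be the inner unit normal to the side $[p_{k-1},p_k]$, and define
$$A_k=\tfrac12(p_{k-1}+p_k)-n_k,\qquad z_k=p_k+\tfrac1{50}(p_k-p_{k+1}).$$
The unit disc centered at $A_k$ touches that side at its midpoint. We will place $m$ agents, called \emph{anchors}, at each of the six points $A_k$. Two further agents, the \emph{movers}, share one opinion and travel through $z_0,z_1,z_2,\dots$

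We use the Cartesian coordinates $(\xi_1,\xi_2)$ in which $n_k=(0,1)$ and
$$A_k=(0,-1),\quad p_k=(0.25,0),\quad z_{k-1}=(-0.26,0),\quad z_k=\big(0.245,-\tfrac{\sqrt3}{200}\big).$$
We also use polar coordinates, $x=A_k+r(\sin\vartheta,\cos\vartheta)$. We need three facts.
\begin{itemize}
\item[(G1)] Distinct points $A_l$ are more than $1.4$ apart, and $|p_k-A_l|\ge\sqrt{17}/4>1.03$ for all $k,l$.
\item[(G2)] The triangle $\Delta$ with vertices $z_{k-1},p_k,A_k$ has distance larger than $1.01$ from every $A_l\ne A_k$. Indeed, $\xi_2\le0$ and $|\xi_1|-\xi_2/4\le0.26$ on $\Delta$. At $A_{k\pm1}=(\pm(\frac38+\frac{\sqrt3}2),\frac{\sqrt3}8-\frac12)$ we have $|\xi_1|-\xi_2/4>1.31$, and the other three points have $\xi_2>1.1$.
\item[(G3)] We have $r(z_k)>1$ and $0<\vartheta_*:=\vartheta(z_k)<\vartheta(p_k)$, since $\tan\vartheta_*<0.248$.
\end{itemize}

\begin{defn}
Given $\delta>0$, a \emph{gate at $p_k$} is a continuous curve $s\mapsto q_s$, $s\in[\alpha,\beta]$, such that
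$$|q_s-p_k|\le\delta,\qquad\langle q_\alpha-p_k,n_k\rangle\le-\delta/2,\qquad\langle q_\beta-p_k,n_k\rangle\ge\delta/2.$$
\end{defn}

The next lemma is a shooting argument in the spirit of Wa\.zewski's principle. By aiming at a suitable point of a gate, the movers are deflected from $z_{k-1}$ exactly onto $z_k$, and on the way they trace a new gate.

\begin{lem}\label{shoot}
For every sufficiently small $\delta>0$ there are $m\in\mathbb N$, $T_0>0$ and $\rho\in(0,\delta/100]$, depending only on $\delta$ and $\psi$, with the following property. Let $(q_s)$ be a gate at $p_k$, and let $x_s$ solve
\begin{equation}\label{ode}
\dot x_s=f(y_s(t)-x_s)+m\sum_{l=0}^5f(b_{l,s}(t)-x_s),\qquad t\in[0,T_0].
\end{equation}
Assume that $x_s(0)$, $y_s(t)$, $b_{l,s}(t)$ are continuous in $(s,t)$ and lie within distance $\rho$ of $z_{k-1}$, $q_s$, $A_l$, respectively. Then there are $s$ and $T\in(0,T_0)$ such that $x_s(T)=z_k$. Moreover, the restriction of $x_s$ to some closed subinterval of $(0,T)$ is a gate at $p_{k-1}$.
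\end{lem}

\begin{proof}
By (G3), for small $\delta\le10^{-3}$ there is $c_0>0$ such that $\vartheta(y)\ge\vartheta_*+c_0$ whenever $|y-p_k|\le2\delta$. Let $x$ lie within $2\delta$ of $\Delta$, with $r(x)\ge3/4$ and $\vartheta(x)\le\vartheta_*$. Then $|\vartheta(x)|<0.3$ and $|y-x|\le3/4$. So the angular component of $f(y-x)$ at $x$ is
\begin{equation}\label{ang}
\psi(|y-x|)\,r(y)\sin(\vartheta(y)-\vartheta(x))\ge\psi_0\sin c_0=:c_1.
\end{equation}
Put $r_0=1-\delta/8$ and $T_0=4/c_1$. Choose $m$, and then $\rho$, so that
$$m\,r_0\,\psi(r_0)>K+c_1,\qquad\rho=\min\{\delta/100,\ c_1/(2mL)\}.$$

Let $\Delta_s$ be the closed $\rho$-neighborhood of the triangle with vertices $z_{k-1},q_s,A_k$. By (G2), the anchors near $A_l\ne A_k$ exert no force in a neighborhood of $\Delta_s$. Hence $x_s$ stays in $\Delta_s$, by Remark \ref{convex}. The force of the remaining anchors differs from the radial field $mf(A_k-x)$ by at most $c_1/2$.

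Let $T(s)$ be the first time at which $r=r_0$ or $\vartheta=\vartheta_*$. Up to that time $\dot\vartheta\ge c_1/4$, by \eqref{ang}, so $T(s)<T_0$. Also, $\dot r<0$ where $r=r_0$. Both boundaries are thus crossed transversally, and $T(s)$ and $\bar r(s):=r(x_s(T(s)))$ are continuous in $s$.

For $s=\alpha$, the set $\Delta_\alpha$ meets the axis $\xi_1=0$ only where $\xi_2\le-\delta/4+2\rho<-\delta/8$. The trajectory therefore reaches $r=r_0$ before it can reach $\vartheta=0$, and $\bar r(\alpha)=r_0$.

For $s=\beta$, the segment $[z_{k-1},q_\beta]$ has distance at least $1+\delta/5$ from $A_k$. No anchor acts near its $\rho$-neighborhood, so $x_\beta$ stays in this neighborhood. It reaches the ray $\vartheta=\vartheta_*$ at a point with $\xi_2\ge-\rho$, whence $\bar r(\beta)>r(z_k)$.

Consequently $\bar r(s)=r(z_k)>r_0$ for some $s$, and this means that $x_s(T(s))=z_k$.

Finally, by (G1), no anchor acts in the disc of radius $0.02$ about $p_{k-1}=(-0.25,0)$. Until $x_s$ first leaves this disc, it stays within $\rho$ of $[z_{k-1},q_s]$. Hence it satisfies $|\xi_2|\le\delta/10$ and leaves the disc on the right. So there is a subinterval on which $\xi_1+0.25$ runs through $[-3\delta/4,3\delta/4]$ from left to right. Since $n_{k-1}=(\sqrt3/2,1/2)$, this arc is a gate at $p_{k-1}$.
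\end{proof}

We now fix a small $\delta$ and take $N=6m+2$. Let $x$ be the common opinion of the two movers, and $b_l$ that of the $l$-th group of anchors. As long as different groups of anchors do not interact, \eqref{norm} reduces to
\begin{equation}\label{red}
\begin{aligned}
\dot x&=f(x(\sigma)-x)+m\sum_{l=0}^5f(b_l(\sigma)-x),\\
\dot b_l&=(m-1)f(b_l(\sigma)-b_l)+2f(x(\sigma)-b_l).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{osc} (i)]
The curve $q(\lambda)=z_0/(1+\lambda(1-\omega))$ passes through $p_0$ at $\lambda=1/50$. Its tangent there makes an angle smaller than $2^\circ$ with $p_1-p_0$, hence smaller than $32^\circ$ with $n_0$. Since $\delta$ is small, the curve contains a gate at $p_0$.

Apply Lemma \ref{shoot} with $k=0$, $x_s(0)=z_{-1}$, $y_s\equiv q_s$ and $b_{l,s}\equiv A_l$. We obtain a point $q=q(\lambda)$ and a trajectory $x$ going from $z_{-1}$ to $z_0=\omega z_{-1}$ in some time $T$. The identity $(1+\lambda)q=z_0+\lambda\omega q$ shows that $\omega^{-1}q\in[z_{-1},q]$. This point is within $\delta$ of $p_{-1}$, so it lies on the initial straight part of the trajectory. Thus $x(\theta)=\omega^{-1}q$ for some $\theta\in(0,T)$.

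Extend $x$ to $\RR$ by $x(t+T)=\omega x(t)$, and take $b_l\equiv A_l$ and $h=5T-\theta$. On $[kT,(k+1)T)$ we have
$$x(\sigma)=x((k-5)T+\theta)=\omega^{k-6}q=\omega^kq.$$
By (G1), the anchors feel no force. By rotational symmetry, $x$ solves the first equation in \eqref{red}. This gives a $6T$-periodic solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc} (ii)]
A continuous $\sigma$ cannot skip any time, so we let it cross the unwanted intervals faster and faster. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Set
$$T_1=T_0+1,\qquad\epsilon=\frac\rho{VT_1},\qquad\epsilon_k=\frac{\rho}{2^{k+2}V}.$$

For $k\le0$ put $t_k=k$. For $t\le0$, let $b_l=A_l$, and let $x$ run at constant speed along the polygonal line $z_{k-1},p_k,z_k$ during $[t_k,t_{k+1}]$. We construct times $t_1<t_2<\dots$, together with $\sigma$ and the solution, so that at stage $k\ge0$:
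\begin{itemize}
\item[(a)] $x(t_j)=z_{j-1}$ and $t_j-t_{j-1}\le T_1$ for all $j\le k$;
\item[(b)] for all $j\le k+4$, the restriction of $x$ to an interval $[\alpha_j,\beta_j]\subset(t_{j-5},t_{j-4})$ is a gate at $p_j$;
\item[(c)] $\alpha_{k-1}\le\sigma(t_k)\le\beta_{k-1}+\rho/V$;
\item[(d)] for $t\in[0,t_k)$ outside $\bigcup_{j\ge0}[t_j,t_j+\epsilon_j]$, the point $x(\sigma(t))$ is within $2\delta$ of a vertex of the hexagon.
\end{itemize}
These properties hold for $k=0$ if we set $\sigma(0)=\beta_{-1}$.

Assume them at stage $k$. Since $x$ is $V$-Lipschitz, we have $t_j-t_{j-1}\ge1/(2V)$ and $\alpha_k-\beta_{k-1}\ge(1/2-2\delta)/V$. In particular, $\sigma(t_k)<\alpha_k$. For $s\in[\alpha_k,\beta_k]$ and $t\in[t_k,t_k+T_1]$, define
$$\sigma_s(t)=\sigma(t_k)+\epsilon(t-t_k)+\big(s-\sigma(t_k)\big)\,\chi\Big(\frac{t-t_k}{\epsilon_k}\Big).$$
Then
\begin{equation}\label{sig}
\sigma_s'\ge\epsilon,\qquad t_{k-6}\le\sigma_s\le\beta_k+\rho/V\le t_{k-3}.
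\end{equation}
With $\sigma=\sigma_s$, all delayed values are already known. So the system is an ordinary differential equation, whose solution depends continuously on $s$. For $t\ge t_k+\epsilon_k$ we have $|x(\sigma_s(t))-x(s)|\le V\epsilon T_1=\rho$, so (d) persists.

As long as $|b_l-A_l|\le\rho$ for all $l$, (G1) and (d) show that different groups of anchors do not interact, and that the movers act on them only during the intervals $[t_j,t_j+\epsilon_j]$. Then \eqref{mp}, applied from time $0$ to $w=|b_l-A_l|$, yields
$$|b_l-A_l|\le V\sum_{j\ge0}\epsilon_j=\rho/2.$$
By continuity, this bound holds up to time $t_k+T_1$.

Also, $|x(t_k+\epsilon_k)-z_{k-1}|\le\rho$. We can thus apply Lemma \ref{shoot} from time $t_k+\epsilon_k$, with the gate $q_s=x(s)$. It gives $s$ and $t_{k+1}\in(t_k+\epsilon_k,t_k+T_1)$ with $x(t_{k+1})=z_k$. It also gives a gate at $p_{k-1}=p_{k+5}$ traced during $(t_k,t_{k+1})$. Setting $\sigma=\sigma_s$ on $[t_k,t_{k+1}]$ completes the induction.

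We have $t_k\to\infty$. The function $\sigma$ is smooth, because $\sigma'=\epsilon$ near each $t_k$. By \eqref{sig}, the delay $\tau(t)=t-\sigma(t)$ satisfies
$$\frac3{2V}\le\tau\le7T_1,\qquad\tau'\le1-\epsilon.$$
Finally, $x(t_{k+1})=z_k$ for all $k$, and $|z_k-z_{k+3}|>1$.
\end{proof}

\section{Proof of Theorem \ref{stable}}\label{S4}

We rescale time so that the factor $1/13$ in \eqref{hk} becomes $1/7$. Then $t_*$ becomes
$$t_*=\tfrac78\ln\tfrac{91}{89}+\ln\tfrac{15}{13}.$$
There are six anchors and eight movers. In this section we set
$$p_k=\tfrac{13}{16}\omega^k,\qquad A_k=p_k+\tfrac98\omega^{k-1},\qquad z_k=\tfrac18(7p_k+A_k).$$
Note that $A_k,z_k,p_k,p_{k+1}$ lie on a line, in this order.

\begin{proof}
\emph{Step 1: one sampling period.} On $[kT,(k+1)T)$ we have $\sigma=(k-5)T+t_*$. For a mover $i$, write
$$x_i^k=x_i(kT),\qquad y_i^k=x_i((k-5)T+t_*),\qquad q_i^k=\tfrac17\sum_{j\ne i}y_j^k,$$
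where the sum runs over the other seven movers. Let $b=(b_l)$ be the transmitted positions of the anchors. As long as mover $i$ is at distance less than $1$ from all the $y_j^k$, it solves
\begin{equation}\label{pw}
\dot x=q-x+\tfrac17\sum_l\mathbf 1_{\{|b_l-x|<1\}}(b_l-x),\qquad q=q_i^k.
\end{equation}
Denote by $X_k(t;x,q,b)$ the solution of \eqref{pw} starting from $x$ at time $0$.

Consider first $(x,q,b)=(z_{k-1},p_k,A)$. Use the \emph{$k$-th frame}, in which
\begin{gather*}
p_k=(0,0),\quad p_{k-1}=(-\tfrac{13}{16},0),\quad z_{k-1}=(-\tfrac{61}{64},0),\quad z_k=-\tfrac9{128}(1,\sqrt3),\\
A_{k-1}=(-\tfrac{31}{16},0),\qquad A_k=-\tfrac9{16}(1,\sqrt3),\qquad A_{k+1}=\tfrac1{32}(31,-5\sqrt3).
\end{gather*}
The other three anchors have $\xi_2>1.4$, and any two anchors are more than $1$ apart. Let $B_l$ be the open unit disc about $A_l$. The trajectory consists of three straight pieces.
\begin{enumerate}
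\item It starts in $B_{k-1}$ and moves along the $\xi_1$-axis with speed $\frac{91}{112}e^{-8t/7}$. It leaves $B_{k-1}$ at $\xi_1=-\frac{15}{16}$, at time $\frac78\ln\frac{91}{89}$. There its speed jumps from $\frac{89}{112}$ to $\frac{105}{112}$.
\item It solves $\dot x=-x$ and passes through $p_{k-1}$ at time $t_*$. It reaches $\partial B_k$ at $\xi_1=-(9+\sqrt{13})/16>-\frac{13}{16}$.
\item It solves $\dot x=\frac87(z_k-x)$ and remains in $B_k$, since $|z_k-A_k|=\frac{63}{64}$.
\end{enumerate}
Along the whole path, $\xi_1$ increases, $\xi_1\le-\frac9{128}$ and $\xi_2\le0$. Hence the path does not return to $\overline B_{k-1}$ and stays at positive distance from the four discs other than $B_{k-1},B_k$. It also stays within $\frac{61}{64}$ of $p_k$. In particular, $p_{k-1}$, and by symmetry every vertex, lies outside all the closed discs.

At each of the two crossings, both one-sided fields are transversal to the circle and point to the same side. Therefore, for $(x,q,b)$ near $(z_{k-1},p_k,A)$, the solution of \eqref{pw} is unique, has the same three pieces, and its crossing times are smooth functions of the data. So $X_k(t_*;\cdot)$ is smooth and, by the explicit form of the third piece,
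\begin{equation}\label{C1}
X_k(T;x,q,b)\to\tfrac18(7q+b_k)\quad\text{in }C^1,\text{ as }T\to\infty.
\end{equation}

As long as the $x_i^k$, the $y_i^k$ and the anchors are close to $z_{k-1}$, $p_k$ and $A$, the anchors see nobody and do not move. The system then reduces to
\begin{equation}\label{rec}
x_i^{k+1}=X_k(T;x_i^k,q_i^k,b),\qquad y_i^{k+5}=X_k(t_*;x_i^k,q_i^k,b).
\end{equation}
This is a recursion for the state $S^k=(x_i^k,y_i^k,\dots,y_i^{k+4})_i$. Let $\mathcal F_{T,b}$ be the map $S^0\mapsto S^6$, and let $\mathcal F$ be its limit as $T\to\inf\emptyset=\infty$ with $b=A$. Since $p_{k+5}=p_{k-1}$, the state $\bar S$ given by $x_i^0=z_{-1}$ and $y_i^k=p_k$ is a fixed point of $\mathcal F$.

\medskip
\emph{Step 2: linear stability.} In the $k$-th frame, consider variations $x',q'$ of $x,q$. Just before the first crossing, they produce the variation $\frac{89}{91}x'+\frac1{52}q'$. The crossing is orthogonal, so it multiplies the first component by the ratio $\frac{105}{89}$ of the speeds and leaves the second one unchanged. From the crossing to time $t_*$, a variation $v$ becomes $\frac{13}{15}v+\frac2{15}q'$. Hence
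$$\tfrac78\,\partial_xX_k(t_*)=\mathsf A=\operatorname{diag}(\alpha_1,\alpha_2),\qquad\partial_qX_k(t_*)=\mathsf B=\operatorname{diag}(\beta_1,\beta_2),$$
where
$$\alpha_1=\tfrac78,\qquad\alpha_2=\tfrac{89}{120},\qquad\beta_1=\tfrac7{356}+\tfrac2{15},\qquad\beta_2=\tfrac3{20}.$$

In the limit \eqref{C1}, the variation of $x_i^k$ is $\frac78$ of that of $q_i^{k-1}$. The averaging map $(y_i)\mapsto(q_i)$ is symmetric, with eigenvalues $\lambda=1$ and $\lambda=-1/7$. Let $v^k$ be the variation of $y^k$ in one of these modes, written in the $(k+1)$-th frame. If $\mathsf R$ is the rotation by $\pi/3$, we obtain
$$v^{k+5}=\lambda\big(\mathsf Av^{k-1}+\mathsf B\mathsf Rv^k\big),\qquad k\ge1.$$
For $\lambda=-1/7$ all solutions decay exponentially, since $\|\mathsf A\|+\|\mathsf B\|<7$. For $\lambda=1$, the characteristic polynomial is
$$\det(\zeta^6-\mathsf A-\zeta\mathsf B\mathsf R)=Z_+Z_--E^2,$$
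where, with $\bar\alpha=\frac12(\alpha_1+\alpha_2)$ and $\bar\beta=\frac12(\beta_1+\beta_2)$,
$$Z_\pm=\zeta^6-\bar\alpha-\tfrac\zeta2\big(\bar\beta\pm\mathrm i\sqrt{3\beta_1\beta_2}\big),\qquad E=\tfrac12(\alpha_1-\alpha_2)+\tfrac\zeta4(\beta_1-\beta_2).$$
Let $|\zeta|\ge1$. Using $\beta_1\beta_2\le\bar\beta^2$, $\bar\alpha<0.8084$ and $\bar\beta<0.1515$, we find
$$|Z_\pm|\ge(1-\bar\alpha-\bar\beta)|\zeta|\ge0.04|\zeta|,\qquad|Z_+-Z_-|\ge0.25|\zeta|,\qquad|E|\le0.07|\zeta|.$$
It follows that $|Z_+Z_-|\ge0.04\cdot0.21\,|\zeta|^2>|E|^2$. So all roots lie in the open unit disc, and $D\mathcal F(\bar S)$ has spectral radius less than $1$.

\medskip
\emph{Step 3: proof of (i).} Choose a norm in which $\|D\mathcal F(\bar S)\|<1$, and a small closed ball $\mathcal B$ about $\bar S$. By \eqref{C1}, for $T$ large and $b$ close to $A$, the map $\mathcal F_{T,b}$ is a contraction of $\mathcal B$ into its interior, and Step 1 applies during each of the six periods. Its fixed point gives a nonconstant $6T$-periodic solution, which attracts exponentially all solutions with anchors at $b$ and state in $\mathcal B$.

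Let $x^*$ be this periodic solution for $b=A$, and take initial data uniformly close to $x^*|_{[-6T,0]}$. The anchors stay at their positions at time $0$, which we call $b$. During the first five periods, the transmitted positions of the anchors may differ slightly from $b$, but by continuity $S^6\in\mathcal B$. From then on, the state evolves by $\mathcal F_{T,b}$. This proves (i).

\medskip
\emph{Step 4: proof of (ii).} Let $\mathcal U$ be the open ball of radius $\eta$ about $x^*|_{[-6T,0]}$. Let $\mathcal N$ be the exceptional set of times, and define $S^k$ as before. We claim that, if $\eta$ is small, then for every $n\ge0$:
$$S^{6n}\in\mathcal B,\quad\text{and the anchors have zero velocity a.e.\ on }[0,6nT]\setminus\mathcal N.$$
The second property keeps the anchors within $O(\eta)$ of $A$. The claim is clear for $n=0$.

Suppose that, along a sequence $\eta\to0$, there are influence functions, delays and solutions for which the claim holds for some $n$ but not for $n+1$. Translate time by $6nT$. The speeds are uniformly bounded and the initial data converge uniformly, so a subsequence converges uniformly on $[-6T,6T]$. The limit has a state $S^0\in\mathcal B$, and its anchors equal $A$ for $t\le0$.

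On $[0,T)\setminus\mathcal N$, the transmitted positions of the movers converge uniformly to the points $y_i^0$, which lie outside the closed discs. So the anchors are eventually at rest on this set, and they are constant in the limit. Each limit mover solves \eqref{pw} away from the circles. Near a crossing, its velocity is a convex combination of the two one-sided fields. Since both cross the circle in the same direction, the limit mover coincides with $X_0(\cdot\,;x_i^0,q_i^0,A)$.

The same argument applies to the next five periods. Hence, along the subsequence, the anchors are eventually at rest on $[0,6T]\setminus\mathcal N$, and the states at time $6T$ converge to $\mathcal F_{T,A}(S^0)$. This point is interior to $\mathcal B$, a contradiction.

The claim shows that every mover returns forever near distinct vertices of the hexagon.
\end{proof}

\section{Proof of Theorem \ref{conv}}\label{S5}

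As in the undelayed theory \cite{BHT,HT}, we remove extremal clusters one at a time. The difficulty is to control the influence that such a cluster exerts without receiving any in return.

Rescaling time if $\bar\tau>1$, we may use \eqref{norm} with $\bar\tau=1$. By Remark \ref{convex}, $|x_i|\le R$. For a set $J$ of agents, define
$$\phi_{ij}=a_{ij}|x_j(\sigma)-x_i|\le a_{ij},\qquad\phi_J=\sum_{i,j\in J}\phi_{ij},\qquad e_J=\sum_{i\in J,\,j\notin J}\phi_{ij}.$$

\begin{proof}[Proof of Theorem \ref{conv} (i)]
Let $J$ be nonempty, and set
$$W(t)=\max_{i\in J}\max_{[t-1,t]}x_i,\qquad M=\limsup_{t\to\infty}W(t).$$
Assume that all agents outside $J$ converge to limits not smaller than $M+1$. This is trivially true when $J$ contains everybody. We show that some agent of $J$ converges to $M$, and that each agent of $J$ either converges to $M$ or has upper limit at most $M-1$. The result then follows by induction.

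By assumption, $e_J\to0$. Moreover, $W\to M$. Indeed, suppose that $W(t)\le M-\epsilon$ at a time after which the transmitted opinions of the other agents exceed $M+1-\epsilon/2$. Those agents exert no force as long as $W<M-\epsilon/2$. Then \eqref{mp} gives $W\le M-\epsilon$ forever, which is impossible.

Let $\epsilon_t=\sup_{[t,\infty)}(|W-M|+e_J)$, so that $\epsilon_t\to0$. The functions $u_j=M+\epsilon_t-x_j$, $j\in J$, are nonnegative on $[t-1,\infty)$. Choose $i\in J$ and $t^*\in[t+2,t+3]$ with $x_i(t^*)=W(t+3)$. We have $u_i(t^*)\le2\epsilon_t$ and
$$\dot u_i\ge-Vu_i+\sum_{j\in J}a_{ij}u_j(\sigma)-\epsilon_t.$$
Therefore
\begin{equation}\label{top}
\sup_{[t,t+2]}u_i+\int_t^{t+2}\sum_{j\in J}a_{ij}u_j(\sigma)\le C\epsilon_t.
\end{equation}
Since $\phi_{ij}\le a_{ij}(u_j(\sigma)+u_i)$, we deduce that $\int_{t+1}^{t+2}|f(x_j(\sigma)-M)|\le C\epsilon_t$ for every $j\in J$, including $j=i$.

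Put $Z=(-\infty,M-1]\cup\{M\}$ and $g_j=\operatorname{dist}(x_j,Z)$. On $(-\infty,M+\frac12]$, the continuous function $f(\cdot-M)$ vanishes exactly on $Z$. Hence
\begin{equation}\label{seen}
\int_t^{t+1}g_j(\sigma(s))\,ds\to0,\qquad\forall j\in J.
\end{equation}
For every $z\in Z$ we have $f(z-M)=0$ and $f(z-(M-1))\le0$. Replace $x_j$ and the $x_l(\sigma)$ in \eqref{norm} by their nearest points in $Z$. Since $f$ is Lipschitz, this gives, almost everywhere,
$$\dot g_j\le C\Big(g_j+\sum_{l\in J}g_l(\sigma)\Big)+e_J.$$
By \eqref{seen}, each interval $[t-2,t]$ contains a time at which $g_j=o(1)$. Gronwall's inequality and \eqref{seen} now yield $g_j(t)\to0$.

By continuity, each agent of $J$ approaches just one of the two components of $Z$. By \eqref{top}, at least one of them approaches $M$.
\end{proof}

Cases (ii) and (iii) rely on the following estimate.

\begin{prop}\label{length}
Assume that the delay is $(\ell,\kappa(\ell))$-observing for every $\ell\in(0,1]$. Then, for every set $J$ of agents and all $0\le t_1\le t_2$,
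\begin{equation}\label{main}
\int_{t_1}^{t_2}\phi_J\le C\Big(1+\int_{t_1}^{t_2}e_J\Big),
\end{equation}
where $C$ depends only on $N,d,R,\psi$ and the function $\kappa$. The assumption is needed only for finitely many values of $\ell$, determined by these same data.
\end{prop}

\begin{proof}
We argue by induction on the cardinality of $J$, the case $|J|\le1$ being trivial. Let $w_i=|x_i|^2$, and let $W_J(t)=\max_{i\in J}\max_{[t-1,t]}w_i$. For $i\in J$,
\begin{equation}\label{sq}
\dot w_i\le\sum_{j\in J}a_{ij}\big(w_j(\sigma)-w_i-|x_j(\sigma)-x_i|^2\big)+2Re_J.
\end{equation}
By \eqref{mp}, the total variation of the continuous function $W_J$ on $[t_1,t_2]$ is at most $R^2+4R\int_{t_1}^{t_2}e_J$. Given $\delta\in(0,1)$, we can thus split $[t_1,t_2]$ into at most $C_\delta(1+\int_{t_1}^{t_2}e_J)$ intervals, on each of which both $\int e_J$ and the oscillation of $W_J$ are at most $\delta$. The value of $\delta$ is fixed in Step 1.

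It suffices to prove that $\int\phi_J\le C$ on each of these intervals. We call it $[t_1,t_2]$ again, and may assume $t_2-t_1\ge20$. Set
$$M=\max_{[t_1,t_2]}W_J,\qquad u_i=M-w_i,\qquad\epsilon=\frac1{40R},\qquad C_1=e^{8V}(1+2R)+2R.$$

\emph{Step 1: an almost extremal agent is isolated.} Since $u_j\ge0$ on $[t_1-1,t_2]$ for $j\in J$, inequality \eqref{sq} gives, for $i\in J$, $t^*\in[t_1+8,t_2]$ and $s\in[t^*-8,t^*]$,
\begin{equation}\label{back}
u_i(s)+\int_s^{t^*}\sum_{j\in J}a_{ij}|x_j(\sigma)-x_i|^2\le e^{8V}\big(u_i(t^*)+2R\delta\big).
\end{equation}
Suppose $u_i(t^*)\le C_1\delta$, and put $p=x_i(t^*)$. By \eqref{back} and the Cauchy-Schwarz inequality, $\int_{t^*-8}^{t^*}|\dot x_i|\le C\sqrt\delta$. For small $\delta$, we therefore have $|p|^2\ge M-\epsilon$ and $|x_i-p|\le\epsilon/4$ on $[t^*-8,t^*]$. We claim that, for small $\delta$,
\begin{equation}\label{gap}
|x_j(s)-p|\notin[\epsilon,1/2],\qquad\forall j\in J,\ \forall s\in[t^*-8,t^*-2].
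\end{equation}
Suppose that this fails for some $j$ and $s$, and let $\ell_0=\epsilon/(4V)$. Whenever $\sigma(t)\in[s,s+\ell_0]$, we have $t\in[t^*-8,t^*]$ and $\epsilon/2\le|x_j(\sigma(t))-x_i(t)|\le3/4$. The integral in \eqref{back} over $[t^*-8,t^*]$ is then at least $\kappa(\ell_0)\psi_0\epsilon^2/4$. This is impossible for small $\delta$, which we now fix.

\medskip
\emph{Step 2: one cluster is isolated throughout the interval.} Say that a nonempty set $I\subset J$ is \emph{isolated at time $t$} if there is $p$, with $|p|^2\ge M-\epsilon$, such that on $[t-1,t]$
$$|x_i-p|<\epsilon\quad\text{for }i\in I,\qquad|x_j-p|>1/2\quad\text{for }j\in J\setminus I.$$
At such a time, the terms in brackets in \eqref{sq} with $i\in I$ and $j\in J\setminus I$ are at most $3R\epsilon-(1/2-\epsilon)^2\le-1/8$. Hence
\begin{equation}\label{sink}
\dot w_i\le\sum_{j\in I}a_{ij}(w_j(\sigma)-w_i)-\frac18\sum_{j\in J\setminus I}a_{ij}+2Re_J,\qquad i\in I.
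\end{equation}

Apply Step 1 to an agent and a time $t^*\in[t_2-1,t_2]$ realizing $W_J(t_2)$. We obtain a set $I$, containing that agent, which is isolated at all times of $[t_2-7,t_2-3]$. By \eqref{back}, $W_I(t_2-3)\ge M-e^{8V}(1+2R)\delta$.

Suppose that $I$ is isolated on $[t,t_2-3]$, where $t_1+6\le t\le t_2-7$. By \eqref{sink} and \eqref{mp},
$$W_I(t+3)\ge W_I(t_2-3)-2R\delta\ge M-C_1\delta.$$
So Step 1 applies to some $i\in I$ and $t^*\in[t+2,t+3]$, and \eqref{gap} holds on $[t-5,t]$. By continuity, the set of agents of $J$ within $\epsilon$ of the new point $p$ is constant on $[t-5,t]$. It consists of the agents of $J$ within $2\epsilon$ of $x_i(t)$ at time $t$, so it equals $I$. Thus $I$ is isolated on $[t-4,t_2-3]$.

Iterating, $I$ is isolated on $\Lambda=[t_1+6,t_2-3]$. Put $J'=J\setminus I$.

\medskip
\emph{Step 3: the cluster receives a bounded influence.} On $\Lambda$ we have $a_{ij}\ge\psi_0$ for distinct $i,j\in I$. Apply \eqref{contr} to \eqref{sink} and sum over times $t$ spaced by one unit. We obtain $\int_\Lambda a_{ij}\le C$ for $i\in I$ and $j\in J'$. Hence
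\begin{equation}\label{eI}
\int_\Lambda e_I\le C.
\end{equation}
Let $D(t)$ be the sum, over the $d$ coordinates, of the widths of the set $\{x_i(s):i\in I,\ s\in[t-1,t]\}$. Apply \eqref{contr} to each coordinate and to its opposite, and add the results. When $[t,t+4]\subset\Lambda$, this gives
$$D(t+4)\le(1-\gamma)D(t)+2d\int_t^{t+4}e_I.$$
Integrating in $t$, we find $\int_\Lambda D\le C$. Therefore, for $i\in I$,
\begin{equation}\label{phiI}
\int_\Lambda\big(\phi_I+|\dot x_i|+|x_i(\sigma)-x_i|\big)\le C.
\end{equation}

\emph{Step 4: the cluster exerts a bounded influence.} For $i\in I$ and $j\in J'$, consider the undelayed quantity $g=|f(x_j-x_i)|$. Since $f$ is odd and Lipschitz,
$$\phi_{ji}\le g+L|x_i(\sigma)-x_i|,\qquad g(\sigma)\le\phi_{ij}+L|x_i(\sigma)-x_i|.$$
So $\int_\Lambda g(\sigma)\le C$, by \eqref{eI} and \eqref{phiI}. Moreover, by \eqref{phiI} and the induction hypothesis for $J'$,
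$$\int_\Lambda|\dot g|\le L\int_\Lambda\big(|\dot x_i|+\phi_{J'}+e_{J'}\big)\le C\Big(1+\int_\Lambda e_{J'}\Big).$$
We insert these bounds into \eqref{samp}, sum over $i,j$, and use $e_{J'}\le e_J+\sum_{i\in I,\,j\in J'}\phi_{ji}$. The result is
$$\int_\Lambda e_{J'}\le C\Big(1+\frac\ell{\kappa(\ell)}\Big)+C\ell\int_\Lambda e_{J'},$$
with $C\ge1$ independent of $\ell$. The choice $\ell=1/(2C)$ gives a uniform bound for $\int_\Lambda e_{J'}$. By induction, the same follows for $\int_\Lambda\phi_{J'}$.

Since $\phi_J\le\phi_I+e_I+\phi_{J'}+e_{J'}$, the integral $\int_\Lambda\phi_J$ is uniformly bounded, and \eqref{main} is proved. We have used the observing property only for $\ell_0$ and for one further value of $\ell$ at each level of the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv} (ii) and (iii)]
In case (ii), Proposition \ref{length} applies by Lemma \ref{obs} (a). In case (iii), take $\kappa(\ell)=\ell/2$, and let $\tau_0$ be half the smallest value of $\ell$ needed in the proposition. It applies again by Lemma \ref{obs} (a).

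When $J$ contains all the agents, $e_J=0$. So \eqref{main} gives $\int_0^\infty\phi_{ij}<\infty$ for all $i,j$. Each trajectory thus has finite length and a limit $x_i^\infty$. Then $\phi_{ij}(t)\to|f(x_j^\infty-x_i^\infty)|$, and integrability forces this limit to vanish. By \eqref{BC}, the solution converges to clusters.
\end{proof}

\begin{oss}
A locally Lipschitz delay with $\tau'\ge-C$, where $C\ge0$, is $(\ell,\ell/(1+C))$-observing for every $\ell$. So, under \eqref{BC}, convergence is ensured by a \emph{lower} bound on $\tau'$. By Theorem \ref{osc}, the customary upper bound does not ensure it when $d\ge2$.
\end{oss}

\section{The continuum HK-model}\label{PDE}

The mean-field equation associated with \eqref{hk}, considered in \cite{CPP,CP} for positive influence functions, is
\begin{equation}\label{kin}
\partial_t\mu_t+\operatorname{div}\big(F[\mu_{t-\tau(t)}]\,\mu_t\big)=0,\qquad F[\mu](x)=\int_{\RR^d}f(y-x)\,d\mu(y).
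\end{equation}
Here $t\mapsto\mu_t$ is a weakly continuous curve of probability measures, prescribed on $[-\bar\tau,0]$, and the equation holds in the sense of distributions.

\begin{thm}
Let $d\ge2$ and assume \eqref{BC}. There are a smooth delay satisfying \eqref{slow} and a solution to \eqref{kin}, consisting of seven atoms that stay in a fixed compact set, which has no weak limit as $t\to\infty$.
\end{thm}

\begin{proof}
Take $m$ as in Lemma \ref{shoot} and
$$\mu_t=\frac1{6m+1}\Big(\delta_{x(t)}+m\sum_{l=0}^5\delta_{b_l(t)}\Big).$$
This measure solves \eqref{kin} if its atoms move along the field $F[\mu_{t-\tau(t)}]$. After rescaling time, and as long as the $b_l$ do not interact, this condition is \eqref{red} with the coefficients $m-1$ and $2$ in the second equation replaced by $m$ and $1$. These coefficients entered the proof of Theorem \ref{osc} (ii) only through the bound $V$, so that proof applies unchanged. The atoms $b_l$ stay near the points $A_l$, while $x$ visits every $z_k$ at arbitrarily large times.
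\end{proof}

\end{document}
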